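# On the Optimal Stability of Additive Payoff Mechanisms in Peer-Assisted Services with Convex Costs and Heterogeneous Peers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Shapley value shares the cost reduction of a peer-assisted service by an additive rule, and it can be unstable when there are several content providers. This paper determines how much stability additivity allows. We consider finitely many providers and a continuum of peers, who fall into finitely many classes and contribute several divisible resources. A mechanism is $\alpha$-stable if it always pays every coalition at least $\alpha$ times its worth. For convex, non-increasing, Lipschitz costs, we show that the best $\alpha$ an efficient additive mechanism can guarantee over all numbers of providers, classes and resources is *exactly* $1-1/e$, although the core is never empty. The upper bound assumes no symmetry, null-player, monotonicity or continuity axiom. It is attained by an explicit mechanism, the *exponential value*, which satisfies the fluid forms of all four Shapley axioms. For homogeneous peers with one resource and arbitrary non-increasing Lipschitz costs, the same mechanism is $1/e$-stable. In that setting the Shapley value has no positive guarantee, and no mechanism can guarantee more than $1/2$.

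## I. Introduction

In a peer-assisted service, users lend bandwidth and storage to content providers in return for a share of the operational cost they save. The sharing rule should be *fair*, which is usually expressed by Shapley's axioms [1]: efficiency, symmetry, additivity and the null-player property. It should also be *stable*, so that no group of providers and peers gains by leaving. Additivity has a direct operational meaning here: payments do not depend on whether two services, or two billing periods, are settled together or separately.

Misra *et al.* [2] proposed the fluid Shapley value for this purpose and showed that it lies in the core for one provider with a concave cost. Cho and Yi [3] computed it for multiple providers and showed that it leaves the core when there are two or more providers with concave costs. They took this as evidence that the fairness axioms conflict with the selfishness of providers, and raised the question of the tradeoff between the two. Their later work [4] obtains stable coalition structures with the $\chi$ value, under a notion of stability in which a deviating group remains bound by the same sharing rule.

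We ask how large the conflict is when a deviating group may divide its worth freely: *what fraction of its worth can be promised to every coalition by a mechanism that obeys the axioms?* In a finite game the axioms leave only the Shapley value. In the fluid model, however, providers are atoms and peers are not, and Hart [5] showed that such mixed games have infinitely many values. Hence there is a mechanism to be designed, and an impossibility result must cover every candidate.

Classical theorems place the Shapley value in or near the core when *all* players are small [6], [7], which excludes large providers. We measure stability by the multiplicative approximate core of Faigle and Kern [8]. Kumabe and Yoshida [9] used it to study Lipschitz continuous allocations, and Martinez *et al.* [10] used it for online assignment games. We know of no earlier determination of the optimal factor for additive mechanisms in markets of the present kind.

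Costs are non-increasing and Lipschitz throughout. Our contributions are the following.

1) We introduce the exponential value, under which a provider has arrived with probability $e^{u-1}$ by the time a fraction $u$ of the peers has arrived. It satisfies all four axioms in their fluid form. For convex costs it pays every coalition at least $1-1/e$ of its worth, for any numbers of providers, peer classes and resources (Theorem 1).

2) Our main result, Theorem 2, shows that *no* efficient additive mechanism has a better guarantee on this class of games. Since the core of each such game is nonempty, additivity alone causes the whole loss, and symmetry and the null-player axiom cost nothing further. Among values defined by independent arrivals of providers (Definition 2), the exponential value is the only optimal one (Proposition 1).

3) In the model of [3], with homogeneous peers, one resource and no convexity assumption, the exponential value pays every coalition at least $1/e$ of its worth (Theorem 3). The Shapley value can pay an arbitrarily small fraction, already with two providers.

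Section II gives the definitions, and Section III describes the game and the mechanism. Sections IV and V treat convex and general costs, respectively. The longer proofs are in the Appendix.

## II. Preliminaries

### A. Fluid Games and the Approximate Core

The player set is $N=Z\cup H$, where $Z$ is a finite set of providers and $H=[0,1)$, with Lebesgue measure, is the set of peers. A coalition is a set $C=S\cup A$ with $S\subseteq Z$ and $A\subseteq H$ measurable. A game assigns a worth $v(C)\ge0$ to each coalition.

A payoff consists of a number for each provider and an integrable density on $H$. We write $\phi_C$ for the total paid to $C$. A *mechanism* assigns a payoff $\phi(v)$ to every game $v$ of a given class.

**Definition 1 ($\alpha$-Stability)** A payoff lies in the $\alpha$-core of $v$ if $\phi_N=v(N)$ and $\phi_C\ge\alpha v(C)$ for all $C$. A mechanism is *$\alpha$-stable* on a class if $\phi(v)$ lies in the $\alpha$-core of $v$ for every $v$ in the class.

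The $1$-core is the core. Under an $\alpha$-stable mechanism, no coalition can multiply its income by more than $1/\alpha$ by leaving.

### B. Axioms

**Axiom 1 (Efficiency)** $\phi_N(v)=v(N)$.

**Axiom 2 (Symmetry)** $\phi$ commutes with permutations of $Z$ and with measure-preserving automorphisms of $H$.

**Axiom 3 (Additivity)** $\phi(v+v')=\phi(v)+\phi(v')$ whenever the three games are in the class.

**Axiom 4 (Null Player)** If $v(C'\cup C)=v(C')$ for all $C'$, then $\phi_C(v)=0$.

No relabeling exchanges a provider with an infinitesimal peer. This is why the axioms do not single out one mechanism in the fluid model.

## III. Coalition Game and Arrival Values

### A. Worth Function with Several Resources

There are finitely many divisible resources, such as storage and upload bandwidth in different regions. Peer $i$ contributes a nonnegative vector $b(i)$ of them. The function $b$ is measurable and takes finitely many values, one per peer class. Put $b(A)=\int_Ab$ and $\bar b=b(H)$. We may assume that all coordinates of $\bar b$ are positive.

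Provider $p$ has operational cost $\Omega_p(\xi)\ge0$ when it uses the resource bundle $\xi\ge0$.

**Assumption 1** Each $\Omega_p$ is non-increasing and Lipschitz.

Let $r_p(\xi)=\Omega_p(0)-\Omega_p(\xi)$ be the cost reduction. As in [3], a coalition is worth the largest total reduction it can achieve:

$$
v(S\cup A)=W_S(b(A)),\qquad W_S(\xi)=\max\Big\{\sum_{p\in S}r_p(\xi^p)\ \Big|\ \sum_{p\in S}\xi^p\le\xi,\ \xi^p\ge0\Big\}, \tag{1}
$$

with $W_\emptyset=0$. Each $W_S$ is nondecreasing and Lipschitz, and it is concave if all $r_p$ are concave.

In examples we specify only a nondecreasing Lipschitz $r_p$ on the box $[0,\bar b]$, with $r_p(0)=0$. The corresponding cost is $\Omega_p(\xi)=r_p(\bar b)-r_p(\min\{\xi,\bar b\})$, with the minimum taken coordinatewise. It is convex if $r_p$ is concave.

We study two classes of games on a provider set $Z$.

- **Convex-cost games** $\mathcal G_{\rm cvx}(Z)$: all $\Omega_p$ are convex, and the classes and resources are arbitrary.
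- **Homogeneous games** $\mathcal G_{\rm hom}(Z)$: there is one resource, $b\equiv1$, and the costs need not be convex. This is the fluid model of [3].

Two remarks apply to $\mathcal G_{\rm cvx}(Z)$. First, it is a convex cone, since a sum of two games is realized by using disjoint sets of resources.

Second, each of its games has a nonempty core, by the usual competitive argument [11]. Take a supergradient $\lambda$ of $W_Z$ at $\bar b$, pay $\lambda\cdot b(i)$ to peer $i$, and pay $\sup_\xi(r_p(\xi)-\lambda\cdot\xi)$ to provider $p$. Thus a $1$-stable mechanism exists if additivity is not required.

### B. Fluid Arrival Values

We follow Hart's idea [5] of inserting the atoms into the continuum at random. The peers arrive evenly during $[0,1]$, so that the bundle $u\bar b$ is available at time $u$.

An *arrival law* is a nondecreasing absolutely continuous function $F:[0,1]\to[0,1]$ with $F(1)=1$. We allow $F(0)>0$. Providers arrive independently with distribution function $F$, and $S_u$ is the set present at time $u$. The expected contribution of $p$ at time $u$ is

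$$
U_p(u)=\mathsf E\big[W_{S_u\cup\{p\}}(u\bar b)-W_{S_u\setminus\{p\}}(u\bar b)\big].
$$

We also need the marginal product $\pi_{S,u}(i)$ of peer $i$, for $0<u<1$. In a homogeneous game it is $W_S'(u)$, which exists for almost every $u$. In a convex-cost game it is $\lambda\cdot b(i)$, where $\lambda$ is a supergradient of $W_S$ at $u\bar b$. If this gives several functions of $i$, we take their Steiner point, as explained in Appendix A. Write $\pi_{S,u}(A)=\int_A\pi_{S,u}$.

**Definition 2 (Arrival Value)** The arrival value with law $F$ is given by

$$
\varphi^F_p=\int_0^1F'(u)U_p(u)\,du\quad(p\in Z),\qquad \varphi^F_A=\int_0^1\mathsf E\,\pi_{S_u,u}(A)\,du\quad(A\subseteq H). \tag{2}
$$

The *exponential value* $\varphi^*$ is the arrival value with $F(u)=e^{u-1}$.

The choice $F(u)=u$ is the fluid Shapley value. On homogeneous games it gives the formula of [3, Theorem 1] for the grand coalition. Under the exponential value, each provider precedes all peers with probability $1/e$.

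The next lemma is proved in Appendix A.

**Lemma 1** Every arrival value is nonnegative and satisfies Axioms 1–4, both on $\mathcal G_{\rm cvx}(Z)$ and on $\mathcal G_{\rm hom}(Z)$.

## IV. Optimal Stability for Convex Costs

### A. Stability of the Exponential Value

**Theorem 1 (Guarantee for Convex Costs)** For every $Z$, the value $\varphi^F$ is $\alpha$-stable on $\mathcal G_{\rm cvx}(Z)$ with $\alpha=\int_0^1\min\{F,F'\}\,du$. In particular, the exponential value is $(1-1/e)$-stable.

*Proof.* Fix $C=S\cup A$ and bundles $(\xi^p)_{p\in S}$ attaining $v(C)$ in (1). Let $T\subseteq Z$, and let $\lambda\ge0$ be a supergradient defining $\pi_{T,u}$. For $p\in S\cap T$,

$$
W_T(u\bar b)+\lambda\cdot\xi^p\ \ge\ W_T(u\bar b+\xi^p)\ \ge\ W_{T\setminus\{p\}}(u\bar b)+r_p(\xi^p).
$$

Sum over $p\in S\cap T$, use $\sum_p\xi^p\le b(A)$, and take the expectation with $T=S_u$. Since arrivals are independent,

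$$
F(u)\sum_{p\in S}U_p(u)+\mathsf E\,\pi_{S_u,u}(A)\ \ge\ F(u)\,v(C).
$$

All terms are nonnegative, so

$$
F'(u)\sum_{p\in S}U_p(u)+\mathsf E\,\pi_{S_u,u}(A)\ \ge\ \min\{F(u),F'(u)\}\,v(C).
$$

Integrating over $u$ completes the proof. ∎

At each time, either the provider contributes much or the peers it could leave with are valuable in its presence. The first contribution is paid at rate $F'$ and the second at rate $F$, and the exponential law equalizes the two. The same function $e^{u-1}$ balances two dual variables in the analysis by Devanur, Jain and Kleinberg [12] of the Ranking algorithm [13] for online matching.

The next result, proved in Appendix C, shows that no other law does as well.

**Proposition 1 (Uniqueness of the Arrival Law)** If $\varphi^F$ is $\alpha$-stable on $\mathcal G_{\rm cvx}(Z)$ for every $Z$, then

$$
\alpha\le 1-F(\theta)+\int_0^\theta F(u)\,du\qquad\text{for all }\theta\in(0,1). \tag{3}
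$$

Consequently, $\alpha\le1/2$ for the Shapley value, and $\alpha=1-1/e$ is possible only for $F(u)=e^{u-1}$.

### B. The Limit of Additive Mechanisms

Arrival values form a small part of the additive mechanisms. A general one may correlate the arrivals, discriminate between players, give some coalitions negative weights, or depend discontinuously on the game. Our main theorem, proved in Appendix B, shows that none of this helps.

**Theorem 2 (No Additive Mechanism Is More Stable)** For every $\alpha>1-1/e$ there is a finite set $Z$ such that no efficient additive mechanism is $\alpha$-stable on $\mathcal G_{\rm cvx}(Z)$.

**Corollary 1** The largest $\alpha$ for which every class $\mathcal G_{\rm cvx}(Z)$ admits an $\alpha$-stable mechanism is $1$ under Axiom 1 alone. It is $1-1/e$ under Axioms 1 and 3, and it remains $1-1/e$ under Axioms 1–4.

The proof of Theorem 2 starts from a game in which one provider $p$ saves $1-e^{-y}$ by using a fraction $y$ of one peer class. By efficiency, $p$ and this class together receive at most $1-1/e$.

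We then construct a second game in which they are worth almost $1$ on their own, but in which rival providers compete for the resources. Consider a coalition that contains a rival and a representative sample of the peers. There, $p$ and its class contribute *exactly* what they contribute in the first game.

It remains to show that the mechanism pays them almost the same in the two games. This requires a form of the *diagonal property*, which says that only representative samples of peers matter. Neyman [14] proved that property for continuous values of non-atomic games, and it can fail without continuity [15]. We derive the form we need from the nonnegativity of payoffs, which stability implies.

## V. A Comparison with the Shapley Payoff for General Costs

Costs need not be convex. For instance, a provider may save nothing until it has enough peers to retire a server. The Shapley value can then fail completely.

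**Example 1 (Unbounded Instability)** Let the peers be homogeneous, let $1/\delta\ge3$ be an integer, and let $Z=\{p,q\}$ with

$$
r_q(x)=\min\{1,x/\delta\},\qquad r_p(x)=(x-1+\delta)^+/\delta\qquad(0\le x\le1).
$$

Then $v(N)=v(\{p\}\cup H)=1$, and $U_q(u)=1$ for $\delta\le u\le1-\delta$. Hence

$$
\varphi^F_{\{p\}\cup H}=1-\varphi^F_q\le1-F(1-\delta)+F(\delta).
$$

As $\delta\to0$, the right-hand side tends to $F(0)$. This is $0$ for the Shapley value and $1/e$ for the exponential value.

Moreover, under any nonnegative efficient payoff, some set $A$ of peers of measure $\delta$ receives at most $\delta$. The coalitions $\{q\}\cup A$ and $\{p\}\cup H$ are each worth $1$, and their payoffs sum to at most $1+\delta$. So no mechanism, additive or not, is $\alpha$-stable on $\mathcal G_{\rm hom}(Z)$ with $\alpha>1/2$.

For the exponential value, this example is the worst case. The proof is given in Appendix D.

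**Theorem 3 (Guarantee without Convexity)** For every $Z$, the exponential value is $1/e$-stable on $\mathcal G_{\rm hom}(Z)$, and it pays the peers at least $v(N)/e$ in each game of this class.

The proof uses the equation $F'=F$ in a second way. It ensures that the providers are never paid at a rate above the expected worth already created. That worth therefore cannot grow quickly unless the peers are being paid.

## VI. Concluding Remarks

For convex costs with heterogeneous peers and resources, the conflict between Shapley's axioms and the core has an exact size, $1-1/e$, and it is due to additivity alone. An optimal mechanism is obtained from the fluid Shapley formula by changing only the arrival law of the providers. The same change gives a constant guarantee for homogeneous peers with non-convex costs.

Two constants remain undetermined. The proof of Theorem 2 uses many providers and several peer classes and resources, so it does not give the optimum for convex costs with homogeneous peers and one resource. For homogeneous peers with general costs, we know only that the optimum under Axioms 1–4 lies between $1/e$ and $1/2$.

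## Appendix

### A. Proof of Lemma 1

Let $\Lambda$ be a nonempty compact convex set in a finite-dimensional Euclidean space. Its Steiner point is $\mathsf E[\gamma\max_{w\in\Lambda}\langle w,\gamma\rangle]$, where $\gamma$ is a standard Gaussian vector. This point lies in $\Lambda$, is additive under Minkowski sums, commutes with isometries, and does not depend on the ambient space [16]. A Gaussian selection of this kind was used for market games in [17].

Consider a convex-cost game and a finite partition of $H$ on whose parts $b$ is constant. Let $E\subset L^2(H)$ be the space of functions constant on the parts. For $x\in E$ with $0\le x\le1$, the number $W_S(\int xb)$ is the worth of $S$ together with the fractions $x$ of the parts, so it is determined by $v$.

By the chain rule, the superdifferential of this concave function at the constant $x=u$ is

$$
\{\lambda\cdot b(\cdot)\mid\lambda\in\partial W_S(u\bar b)\}.
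$$

This set does not depend on the partition, and $\pi_{S,u}$ is defined as its Steiner point. It is nonnegative and bounded. It is measurable in $u$ because the support function of the set is given by directional derivatives. Passing to common refinements shows that $\pi_{S,u}$ depends only on $v$. It is additive in $v$ because superdifferentials add.

In a homogeneous game, $\pi_{S,u}=W'_S(u)$ has the same properties. In both classes, $U_p(u)$ is nonnegative and is a fixed linear combination of worths. This proves nonnegativity and Axiom 3.

The construction commutes with relabelings, which gives Axiom 2. A null provider has $U_p=0$. If a set of peers is null, refine the partition so that it is a union of parts. The worth does not depend on the corresponding coordinates, so $\pi_{S,u}$ vanishes on that set. This gives Axiom 4.

Finally, $g(u)=\mathsf E\,W_{S_u}(u\bar b)$ is absolutely continuous, with $g(0)=0$ and $g(1)=v(N)$. Wherever $W_S(u\bar b)$ is differentiable in $u$, its derivative is $\pi_{S,u}(H)$. The product rule gives

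$$
g'(u)=F'(u)\sum_{p\in Z}U_p(u)+\mathsf E\,\pi_{S_u,u}(H)\quad\text{a.e.} \tag{4}
$$

Integrating (4) proves Axiom 1. ∎

### B. Proof of Theorem 2

Fix $\varepsilon\in(0,1/4)$ and integers $m\ge1$ and $\ell\ge2$, and let $Z=\{1,\dots,m+\ell\}$. In this appendix, "game" means a member of $\mathcal G_{\rm cvx}(Z)$. Suppose that $\phi$ is efficient, additive and $\alpha$-stable, with $\alpha>0$.

**Step 1: Linearity and symmetrization.** Stability makes all payoffs nonnegative. The map $c\mapsto\phi_C(cv)$ is thus additive and nonnegative on $[0,\infty)$, hence linear. So $\phi$ extends linearly to differences of games, and the extension is efficient.

Cut $H$ into $\ell$ equal intervals $H_1,\dots,H_\ell$, called *blocks*. Cut each block into $n$ equal *cells*, and put $d=\ell n$. Average $\phi$ over all relabelings of the providers and all permutations of the cells. This preserves efficiency, additivity and $\alpha$-stability, so we may assume that $\phi$ commutes with these permutations.

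The averaged mechanism depends on $n$. Below, $o(1)$ refers to $n\to\infty$ with $\varepsilon,m,\ell$ fixed.

For a coalition $S\cup A$, let $x_i$ be the fraction of cell $i$ contained in $A$, and let $\bar x=\frac1d\sum_ix_i$. Let $y$ and $z$ be the fractions of $H_1$ and $H_2$ contained in $A$.

For nonempty $R\subseteq Z$, let $I_R(S)$ be $1$ if $S\cap R\ne\emptyset$ and $0$ otherwise. Rank the members of $R$ as $1,\dots,|R|$ in increasing order. Let $t_R(S)$ be the highest rank in $S\cap R$, or $0$ if there is none.

**Step 2: Only the diagonal matters.**

**Lemma 2** Let $h$ be concave on $[0,1]^d$, with $h(0)=0$ and $|h(x)-h(x')|\le\frac\eta d\|x-x'\|_1$. Then $I_Rh$ is a difference of games. The payoff $\phi(I_Rh)$ gives at least $-2\eta|R|$ to each provider and at least $-2\eta|R|/d$ to each cell.

*Proof.* Let cell $i$ own one unit of resource $i$. Give the provider of rank $j$ the concave nondecreasing reduction $h(\xi)+2j\eta\bar\xi$, where $\bar\xi=\frac1d\sum_i\xi_i$. Providers outside $R$ have zero reduction.

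Suppose that the whole bundle $\xi$ of one ranked provider is moved to a higher-ranked one. The linear terms gain at least $2\eta\bar\xi$, and the $h$-terms lose at most $2\eta\bar\xi$. So it is optimal to give everything to the highest-ranked provider present, and $I_Rh+2\eta t_R\bar x$ is a game.

Taking $h=0$ shows that $t_R\bar x$ is also a game. Its total worth is $|R|$ and it is symmetric in the cells. It therefore pays at most $|R|$ to a provider and at most $|R|/d$ to a cell. The claim follows from $\phi(I_Rh+2\eta t_R\bar x)\ge0$. ∎

**Lemma 3** Let $G$ and $\widetilde G$ be concave Lipschitz functions of $(y,z)\in[0,1]^2$ that vanish at the origin and agree when $|y-z|\le\varepsilon$. Then $\phi(I_RG)-\phi(I_R\widetilde G)$ gives $o(1)$ to each provider and each block.

*Proof.* Both $I_RG$ and $I_R\widetilde G$ are differences of games by Lemma 2.

First consider a concave function $\Delta(y,z)$ that is $L$-Lipschitz in the $1$-norm and vanishes when $|y-z|\le\varepsilon'$, for some $\varepsilon'>0$. Divide the cells uniformly at random into $\ell$ labeled groups of size $n$. Let $y'$ and $z'$ be the averages of $x$ over the first two groups. For every $x$, they have equal means and variances at most $1/(4n)$. Chebyshev's inequality gives, for each $j$,

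$$
\mathsf P\big(|y'-z'|\ge\varepsilon'\ \big|\ \text{cell 1 is in group }j\big)\le\frac{\ell}{n\varepsilon'^2}.
$$

Let $h_j(x)$ be the expectation of $\Delta(y',z')$ under the same conditioning. It is concave and vanishes at $0$.

Along a segment from $x$ to $x'$, parametrized by $[0,1]$, the derivative of $\Delta(y',z')$ is at most $\frac Ln\|x-x'\|_1$ in absolute value. It is zero wherever $|y'-z'|<\varepsilon'$. Taking expectations and integrating shows that Lemma 2 applies to $h_j$ with $\eta=L\ell^2/(n\varepsilon'^2)$. By linearity and symmetry, for every provider $q$ and every $j$,

$$
\phi_q(I_R\Delta)=\phi_q(I_Rh_j)\ge-2\eta|R|,\qquad \phi_{H_j}(I_R\Delta)=n\,\phi_{\text{cell }1}(I_Rh_j)\ge-2\eta|R|.
$$

These $|Z|+\ell$ payoffs sum to $\Delta(1,1)=0$, and $\eta\to0$. So each of them is $o(1)$.

It remains to write $G-\widetilde G$ as a difference of two such functions $\Delta$. Choose a smooth $\chi(y,z)\in[0,1]$ that equals $0$ when $|y-z|\le\varepsilon/2$ and $1$ when $|y-z|\ge\varepsilon$. Define

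$$
Q(y,z)=\sum_{\sigma=\pm1}\Big(\big[\sigma(y-z)+\tfrac{\varepsilon}{16}(y^2+z^2)-\tfrac\varepsilon4\big]^+\Big)^2 .
$$

This function is convex and vanishes when $|y-z|\le\varepsilon/8$. Where $|y-z|\ge\varepsilon/2$, its Hessian is at least $\varepsilon^2/16$ times the identity.

The distributional Hessian of $\chi G$ is the negative semidefinite term $\chi\nabla^2G$ plus bounded terms supported in $\{|y-z|\ge\varepsilon/2\}$. The same holds for $\chi\widetilde G$. For a large constant $c$, both $\chi G-cQ$ and $\chi\widetilde G-cQ$ are therefore concave. They are Lipschitz, they vanish when $|y-z|\le\varepsilon/8$, and their difference is $G-\widetilde G$. ∎

**Step 3: The hard games.** Put

$$
f(t)=1-e^{-t},\qquad K=1/f(\varepsilon),\qquad M=2K+2.
$$

Let $\hat f$ equal $f$ on $[0,4\varepsilon]$ and continue along the tangent line afterwards. Then $\hat f$ is concave, $f(t)\le\hat f(t)\le t$, and $\hat f(1)\ge e^{-4\varepsilon}$. Define

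$$
\psi(a,s)=\min\{1,\hat f(a)+Kf(s)\}.
$$

Block $H_1$ owns one unit of resource 1, and block $H_2$ owns one unit each of resources 2 and 3, all spread evenly. The other blocks own nothing. A coalition thus has the bundle $(y,z,z)$.

For $1\le k\le m$, the game $v_k$ has *rivals* $j=1,\dots,k$ and a distinguished provider $p=k+1$, with

$$
\begin{aligned}
r_j(\xi)&=Ke^{\varepsilon}f(\min\{\xi_1+\varepsilon,\xi_2,\xi_3\})+jM\xi_3,\\
r_p(\xi)&=\min\big\{\psi(\xi_1,\xi_2)+(K+2)\xi_3,\ \ \hat f(\xi_1)+K\xi_2+2\xi_3,\ \ f(\xi_1)+\xi_1+K\xi_2\big\}.
\end{aligned}
$$

The remaining providers have zero reduction. All these functions are concave, nondecreasing, Lipschitz and zero at the origin.

Note that $r_p(\xi_1,\xi_2,0)=\psi(\xi_1,\xi_2)$. In particular, the coalition $C_k=\{p\}\cup H_1$ has

$$
v_k(C_k)=\hat f(1)\ge e^{-4\varepsilon}. \tag{5}
$$

Write $I_k$ and $t_k$ for $I_R$ and $t_R$ with $R=\{1,\dots,k\}$.

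Suppose that a coalition contains a rival. Since $M\ge\max\{Ke^\varepsilon,K+2\}$, it is optimal to give all of resource 3 to the highest rival present, after which the other rivals can save nothing. The worth is then $Mt_kz+G_0$ if $p$ is absent and $Mt_kz+G_1$ if $p$ is present, where

$$
G_0=Ke^\varepsilon f(\min\{y+\varepsilon,z\}),\qquad G_1=\max_{0\le\zeta\le\min\{y+\varepsilon,z\}}\Psi(\zeta),
$$

$$
\Psi(\zeta)=Ke^\varepsilon f(\zeta)+\psi\big(y-(\zeta-\varepsilon)^+,\,z-\zeta\big).
$$

A coalition containing $p$ and no rival is worth $G_2=r_p(y,z,z)$. The functions $G_0,G_1,G_2$ are concave, Lipschitz and zero at the origin, and

$$
v_k=Mt_kz+I_kG_0+(I_k+I_{\{p\}}-I_{k+1})(G_1-G_0)+(I_{k+1}-I_k)G_2. \tag{6}
$$

**Lemma 4** Let $D(y,z)=\min\{y,2z\}+Kz$. If $|y-z|\le\varepsilon$, then

$$
G_0=Ke^\varepsilon f(z),\qquad G_1=Ke^\varepsilon f(z)+f(y),\qquad G_2=f(y)+D(y,z).
$$

*Proof.* The first identity is immediate.

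In $r_p(y,z,z)$, the first term of the minimum is at least the second, because $\psi(y,z)\ge\hat f(y)$. Thus

$$
G_2=Kz+\min\{\hat f(y)+2z,\ f(y)+y\}.
$$

If $y\le4\varepsilon$, then $\hat f(y)=f(y)$. Otherwise $2z\ge y$. The third identity follows in both cases.

For the second identity, $\zeta$ ranges over $[0,z]$. Put

$$
a=y-(\zeta-\varepsilon)^+,\qquad s=z-\zeta,\qquad P=f(a)+Kf(s),\qquad \beta=e^{\varepsilon-\zeta}.
$$

Let $\Psi_0(\zeta)=Ke^\varepsilon f(\zeta)+\min\{1,P\}$, which is $\Psi$ with $f$ in place of $\hat f$. We have $e^\varepsilon(f(z)-f(\zeta))=\beta f(s)$. For $\zeta\ge\varepsilon$ we also have $f(y)=1-\beta+\beta f(a)$. Therefore

$$
Ke^\varepsilon f(z)+f(y)-Ke^\varepsilon f(\zeta)=
\begin{cases}
1-\beta+\beta P,&\zeta\ge\varepsilon\quad(\beta\le1),\\
f(a)+\beta Kf(s),&\zeta\le\varepsilon\quad(\beta\ge1).
\end{cases}
$$

In both cases the right-hand side is at least $\min\{1,P\}$. Hence $\Psi_0\le Ke^\varepsilon f(z)+f(y)$ on $[0,z]$. Equality holds at a point $\zeta^*$ where $a\le3\varepsilon$, chosen as follows.

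- If $z\le\varepsilon$, take $\zeta^*=z$. Then $s=0$, so equality holds, and $a=y\le2\varepsilon$.
- If $z>\varepsilon$, take the smallest $\zeta^*\in[\varepsilon,z]$ with $P\le1$. It exists because $P<1$ at $\zeta=z$. Either $\beta=1$ or $P=1$ there, so equality holds. Also $Kf(s)\le1$ gives $s\le\varepsilon$, whence $a=y-z+s+\varepsilon\le3\varepsilon$.

Near $\zeta^*$ we have $a<4\varepsilon$, so $\Psi=\Psi_0$ there. Thus $\zeta^*$ is a local maximum of $\Psi$ on $[0,z]$. Since $\Psi$ is concave, it is a global maximum. ∎

**Step 4: Counting the payoffs.** Apply Lemmas 3 and 4 to each term of (6) that involves $G_0$, $G_1$ or $G_2$. With $B_k=Mt_kz+I_kKe^\varepsilon f(z)$, we obtain

$$
\phi_{C_k}(v_k)=\phi_{C_k}\big(I_{\{p\}}f(y)\big)+\phi_{C_k}(B_k)+\phi_{C_k}(I_{k+1}D-I_kD)+o(1). \tag{7}
$$

We bound the three terms in turn.

*(i)* The function $I_{\{p\}}f(y)$ is a game of total worth $1-1/e$. So the first term is at most $1-1/e$.

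*(ii)* The function $B_k$ is the game obtained by setting $r_p=0$ and deleting $\xi_1+\varepsilon$ from the rivals' minimum. Its total worth is at most $(m+1)M$. In this game, $p$ is one of at least $\ell$ interchangeable providers, and $H_1$ is one of $\ell-1$ interchangeable blocks. So the second term is at most $2(m+1)M/(\ell-1)$.

*(iii)* The function $D$ is concave and positively homogeneous, hence superadditive. Thus $I_kD$ is the game in which providers $1,\dots,k$ all have reduction $D(\xi_1,\xi_2)$, and its total worth is $K+1$. Put $w_k=\phi_{H_1}(I_kD)\in[0,K+1]$ for $1\le k\le m+1$. By symmetry and nonnegativity, the third term is at most

$$
\frac{K+1}{k+1}+w_{k+1}-w_k .
$$

By stability and (5), the left-hand side of (7) is at least $\alpha e^{-4\varepsilon}$. Average over $k=1,\dots,m$, so that the terms $w_{k+1}-w_k$ telescope, and then let $n\to\infty$. This gives

$$
\alpha e^{-4\varepsilon}\ \le\ 1-\frac1e+\frac{2(m+1)M}{\ell-1}+\frac{K+1}{m}\sum_{k=1}^{m+1}\frac1k .
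$$

The constants $K$ and $M$ depend only on $\varepsilon$. If $\alpha>1-1/e$, this inequality fails when we choose $\varepsilon$ small, then $m$ large, and then $\ell$ large. ∎

### C. Proof of Proposition 1

Let $H_1$ and $H_2$ be the two halves of $H$, owning resources as in Step 3 above. Fix $\varepsilon>0$, and now put $K=1/\varepsilon$ and $M=2K+2$. Take rivals $j=1,\dots,m$ and a provider $p$ with

$$
r_j=2\min\{\xi_1+\varepsilon,\xi_3\}+2K\min\{\xi_2,\xi_3,\theta\}+jM\xi_3,\qquad r_p=\min\{1,\xi_1+K\xi_2\}.
$$

Then $v(\{p\}\cup H_1)=1$.

The highest rival present takes all of resource 3. It also takes what it can use of resources 1 and 2, since it values them more than $p$ does. For $|y-z|\le\varepsilon$, the worth without $p$ is therefore independent of $y$. If a rival is present, $p$ adds

$$
\min\{1,\ y-(z-\varepsilon)^++K(z-\theta)^+\}.
$$

Otherwise $p$ adds $\min\{1,y+Kz\}$.

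It follows that $U_p(u)\le1$ for all $u$, and that $U_p(u)\le\varepsilon+(1-F(u))^m$ for $u\le\theta$. Also $\pi_{S,u}(H_1)\le1$, and this quantity vanishes if $p\notin S$ or $u>\theta+\varepsilon$. Since $\int_0^1F'(1-F)^m\le1/(m+1)$, formula (2) gives

$$
\alpha\le\varphi^F_{\{p\}\cup H_1}\le 1-F(\theta)+\int_0^\theta F+2\varepsilon+\frac1{m+1}.
$$

Letting $\varepsilon\to0$ and $m\to\infty$ proves (3). For $F(u)=u$, letting $\theta\to1$ gives $\alpha\le1/2$.

Now let $\alpha=1-1/e$ and $\Phi(\theta)=1/e+\int_0^\theta F$. By (3) and continuity, $\Phi'=F\le\Phi$ on $[0,1]$, so $e^{-\theta}\Phi(\theta)$ is non-increasing. It equals $1/e$ at $\theta=0$. It is at least $1/e$ at $\theta=1$, because $\Phi(1)\ge F(1)=1$. Hence it is constant, and $F(\theta)=\Phi'(\theta)=e^{\theta-1}$. ∎

### D. Proof of Theorem 3

Let $F(u)=e^{u-1}$ and $g(u)=\mathsf E\,W_{S_u}(u)$. Put $\omega(u)=\mathsf E\,W'_{S_u}(u)\ge0$, so that the payoff density of the peers is $w=\int_0^1\omega$.

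Removing a provider from an optimal allocation loses at most that provider's own reduction. Hence $\sum_{q\in T}(W_T-W_{T\setminus\{q\}})\le W_T$ for every $T$. Taking expectations gives $F\sum_qU_q\le g$. Since $F'=F$, (4) yields $\omega\ge g'-g$ almost everywhere.

Let $0\le s\le u\le1$. Multiply the last inequality at time $\tau$ by $\min\{1,e^{s-\tau}\}$ and integrate over $\tau\in[0,u]$. As $\omega\ge0$, we get

$$
w+\int_0^sg\ \ge\ e^{s-u}g(u). \tag{8}
$$

With $s=0$ and $u=1$, this is $w\ge v(N)/e$, the second claim of the theorem.

By (1), the worth of a coalition is a sum of terms $r_p(y_p)$ that use disjoint sets of peers. It thus suffices to show that $\varphi^*_p+yw\ge r_p(y)/e$ for all $p$ and $y\in(0,1]$. The case $y=1$ follows from $w\ge v(N)/e$, and the case $r_p(y)=0$ is trivial. Assume therefore that $y<1$ and, by scaling, that $r_p(y)=1$.

Write $U=U_p$ and $G(u)=\mathsf E\,W_{S_u\setminus\{p\}}(u)$, so that $g=G+FU$. For $u\ge y$, one feasible allocation gives $y$ to $p$ and the rest to the other providers present at time $u-y$. Hence

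$$
G(u)+U(u)\ge1+G(u-y).
$$

Put $\mu=\min\{y,1-y\}$ and $J=\int_0^\mu G$. Integrating over $[y,1]$ and cancelling any common part of the two integrals of $G$ gives

$$
1-y\ \le\ \int_{1-\mu}^1G-J+\int_y^1U. \tag{9}
$$

Define

$$
a_1=\int_0^\mu FU,\qquad a_2=\int_y^1FU,\qquad X=w+\int_0^\mu g=w+J+a_1,\qquad t=1-e^{-\mu}.
$$

Since $\mu\le y$, we have $a_1+a_2\le\varphi_p^*$. Thus $y(X-J)+a_2\le yw+\varphi^*_p$, and it suffices to prove

$$
y(X-J)+a_2\ge1/e. \tag{10}
$$

By (8), $g(u)\le e^{u-\mu}X$ for $u\ge\mu$. As $1-\mu\ge\mu$,

$$
\int_{1-\mu}^1g\ \le\ (e^{1-\mu}-e^{1-2\mu})X=e\,t(1-t)X. \tag{11}
$$

**Case $y\ge1/2$.** Here $\mu=1-y$. Since $t\le\mu\le1/2$, we have $t(1-t)\le\mu y$. On $[y,1]$,

$$
G+U=g+(1/F-1)FU,\qquad 1/F-1\le e^\mu-1\le e\mu .
$$

So (9) and (11) give $\mu\le e\mu yX-J+e\mu a_2$. Since $e\mu y\le e/4<1$, the right-hand side is at most $e\mu\,(y(X-J)+a_2)$. This proves (10).

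**Case $y<1/2$.** Here $\mu=y$ and $e(1-t)=e^{1-y}$. In (9), use $G\le g$, the bound (11), and $U\le e^{1-y}FU$ on $[y,1]$. After dividing by $e^{1-y}$, we obtain

$$
(1-y)e^{y-1}\le tX+a_2-e^{y-1}J .
$$

By (8) with $s=y$ and $u=1$, we have $X\ge e^{y-1}v(N)\ge e^{y-1}$. As $y\ge t$, this gives $(y-t)e^{y-1}\le(y-t)X$. Adding this to the displayed inequality yields

$$
\frac1e=(1-t)e^{y-1}\le yX+a_2-e^{y-1}J\le y(X-J)+a_2,
$$

where the last step uses $e^{y-1}\ge y$. This proves (10) and the theorem. ∎
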